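\documentclass[12pt]{article}
\usepackage[title]{appendix}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Treatment Changes Identify Dynamic Causal Effects\\ under Fixed Effects and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that differencing the treatment equation identifies dynamic causal effects in short panels with a fixed effect, feedback from past outcomes to later treatments, and an unrestricted outcome process. The treatment is the sum of an unknown function of the observed history, a fixed effect, and an independent shock of unknown distribution. Identification rests on the treatment change that \emph{follows} the outcome. Adjusted for feedback, this change identifies the outcome distribution under every treatment policy with common support. The feedback rule may be arbitrary and time-varying if the fixed effect has a lower bound that the history never rules out. The fixed effect may be unbounded if the rule is stable over time and a rank condition holds. Point identification can fail without the additional period, or if neither condition holds. In the latter case, a constant shock variance bounds the bias of selection on observables by the gain in the precision of treatment forecasts. We derive the sharp identified set under normal forecast errors. We also show that the average standardized bias over $T$ periods never exceeds $(3+\log T)/(2T)$, with an optimal leading constant. Finally, we obtain root-$n$ inference and a doubly robust estimand for nonlinear, dynamic, and time-varying effects.
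\end{abstract}

\section{Introduction}\label{intro}

Treatments in observational panels are typically confounded in two ways. Units differ in permanent unobserved traits, and their treatments respond to earlier outcomes, which earlier treatments have affected. The g-formula of \citet{Robins1986} handles the second problem without a model for the outcome, but assumes that all confounders are observed. Fixed effects and difference-in-differences (DiD) methods handle the first, but restrict the outcome equation and usually exclude feedback. \citet{ImaiKim2019} describe this as a trade-off between time-constant confounders and causal dynamics.

\citet{Huber2026} studies an approach that might avoid the trade-off, namely differencing the fixed effect out of the treatment equation. His findings suggest that the gains are limited. In his Model A, the treatment follows a random walk and general effects are identified, but selection on observables is then valid as well. His Model B drops the random walk. It excludes dynamic effects and effects of treatments on later covariates, and it yields an instrumental-variables (IV) ratio whose weights can be negative when effects are nonlinear. The double robustness he establishes for two-way fixed effects regression requires effects that are linear and constant over time.

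This paper shows that treatment changes can deliver much more. We consider a treatment equation that adds a fixed effect and an independent shock to an unknown function of the entire observed history, which we call the feedback rule. Outcomes and covariates may depend in any way on past treatments, the fixed effect, and further unobservables. The main idea is to difference forward in time. The treatment chosen \emph{after} the outcome contains the same fixed effect as the treatment of interest, together with a shock that cannot have affected the outcome. Once feedback is removed, the change between the two treatments equals the shock of interest plus pure noise. The difficulty is that the later treatment responds to the very outcome under study. This response must be separated from what the outcome reveals about the fixed effect.

Our main result, Proposition~\ref{prop:main}, gives two conditions under which the separation is possible. The first leaves the feedback rule unrestricted and bounds the fixed effect on one side. The second leaves the support of the fixed effect unrestricted and requires a stable rule. Under either condition, one additional period identifies the g-formula that one would compute if the fixed effect were observed. Proposition~\ref{prop:necessity} shows that the additional period cannot be dispensed with. It also shows that without the two conditions even the sign of an effect can be unidentified, however long the panel.

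We then ask what can be learned if neither condition is imposed and the shock variance is constant. Let $v_t$ be the mean squared error of the best forecast of the period-$t$ treatment given the history, and let $s$ be the residual standard deviation of the outcome. The bias of selection on observables for the contemporaneous effect is at most
\[
s\,\sqrt{1/v_{t+1}-1/v_t}.
\]
This resembles the omitted variable bounds of \citet{CinelliHazlett2020}, but it has no sensitivity parameter, because the next treatment measures how much the outcome has revealed about the confounder. Under normal forecast errors, we find the sharp identified set at all horizons. We also prove that the standardized bias summed over $T$ periods is at most $\frac12\log T+\frac32$, and that a simulation design of \citet{Huber2026}, extended in time, attains the leading term. Finally, we provide root-$n$ inference under a stable rule, and an estimand whose structural double robustness survives nonlinear, dynamic, and time-varying effects.

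The closest work on short panels is \citet{BDG2025}. They specify one equation parametrically, leave heterogeneity and feedback unrestricted, and characterize moment conditions for average effects, including features of the feedback process. Our model has a similar structure, with the treatment as the modeled variable. Its feedback rule and shock distribution are nonparametric and may change in every period. \citet{HuShum2012} and \citet{Deaner2018} use other periods as proxies for latent variables under Markov and completeness conditions, and \citet{Ying2023} identify longitudinal effects from pairs of proxies. Our only invertibility requirement is that the characteristic functions of the shocks have no zeros. \citet{BlackwellYamauchi2021} and \citet{Zhang2026} combine fixed effects with feedback in long panels, while \citet{BotosaruLiu2026} assume that feedback does not involve the fixed effect.

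Several of our tools are classical. Differencing under sequential exogeneity, including forward differencing, is developed for linear models by \citet{ArellanoBond1991} and \citet{ArellanoBover1995}. Future exposures serve as negative controls in \citet{Flanders2011}. Our deconvolution step adapts \citet{Kotlarski1967}, whose lemma \citet{Evdokimov2010} applies to panel outcome equations.

Section~\ref{setup} defines the model and the estimands. Section~\ref{ident} establishes identification and its limits. Section~\ref{comparison} compares the effects with level-based estimands and derives the bounds. Section~\ref{dr} covers inference, testable implications, and double robustness, and Section~\ref{conc} closes with open questions. The sharpness of the bounds is proved in the appendix.

\section{Causal Framework and Estimands}\label{setup}

We observe many independent units for a fixed number $T\ge2$ of periods. Each unit has an initial history $H_0$, which may contain earlier treatments, outcomes, and covariates. In period $t$, it first receives a scalar treatment $D_t$, after which an outcome $Y_t$ and a covariate vector $X_t$ are measured. We write $O_t=(H_{t-1},D_t)$ and $H_t=(O_t,Y_t,X_t)$, and use $\nabla$ for first differences. Continuing the labels of \citet{Huber2026}, we refer to the following equations as Model C:
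\begin{align}
D_t&=g_t(H_{t-1})+U+\varepsilon_t,\label{eq:D}\\
(Y_t,X_t)&=\mathcal F_Y(t,H_{t-1},D_t,U,V),\qquad t=1,\dots,T.\label{eq:Y}
\end{align}
The feedback rules $g_t$ and the function $\mathcal F_Y$ are unknown. The scalar $U$ is the fixed effect of the treatment equation. The variable $V$ has arbitrary dimension and collects all other unobservables, both time-constant and time-varying. The dependence among $H_0$, $U$, and $V$ is unrestricted.

\begin{assumption}[Treatment shocks]\label{a:shocks}
The variables $\varepsilon_1,\dots,\varepsilon_T$ and the vector $(H_0,U,V)$ are mutually independent. Each $\varepsilon_t$ has mean zero, variance $\sigma_t^2\in(0,\infty)$, and a characteristic function $\phi_t$ without real zeros. The variables $U$, $D_t$, and $Y_t$ have finite second moments.
\end{assumption}

Model C accommodates autoregressive treatment unobservables. Suppose that $D_t=\mathcal F_D(t,\bar X_{t-1})+U^\circ+W_t$ with $W_t=\rho W_{t-1}+\varepsilon_t$, where $\bar X_{t-1}$ is the covariate history. Subtracting $\rho D_{t-1}$ gives \eqref{eq:D} with $U=(1-\rho)U^\circ$. The random walk of Model A is thus the case $U=0$. Model C does not contain Models A and B in full, as they let the shock distribution depend on covariates, and Model B permits any form of serial dependence.

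A \emph{structure} consists of the functions in \eqref{eq:D}--\eqref{eq:Y} and a distribution of $H_0$ and the unobservables. The identified set of a parameter is the set of its values over all structures that satisfy the maintained assumptions and generate the observed distribution of $H_T$. The parameter is identified if this set is a single point. We construct structures by means of the following observation.
\begin{quote}
$(\ast)$ Take a joint distribution of $(H_T,U)$ and functions $g_t$ such that $D_t-g_t(H_{t-1})-U$ is independent of $(H_{t-1},U)$ for every $t$. Then this distribution is generated by a structure with independent shocks.
\end{quote}
Indeed, let $V$ consist of $T$ independent uniform variables, and let $\mathcal F_Y$ use the $t$-th of them to draw $(Y_t,X_t)$ from its conditional distribution given $(O_t,U)$.

Our first estimand is the distribution of the history $H_\tau^\pi$ under a treatment policy $\pi$ for periods $1,\dots,\tau$. In period $t$, the policy draws the treatment from a distribution $\pi_t(\cdot\mid h,d)$. Here $h$ is the history generated so far and $d$ is the treatment that \eqref{eq:D} would assign at that history, as in \citet{Diaz2023}. Let $P_t(\cdot\mid h,u)$ be the distribution of $g_t(h)+u+\varepsilon_t$, and let $P_t^\pi(\cdot\mid h,u)$ be the resulting distribution of the treatment under the policy.

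\begin{assumption}[Common support]\label{a:support}
For every $t\le\tau$, $P_t^\pi(\cdot\mid H_{t-1},U)$ is almost surely absolutely continuous with respect to $P_t(\cdot\mid H_{t-1},U)$.
\end{assumption}

If the shocks have positive densities, Assumption~\ref{a:support} holds for all policies that add a history-dependent amount to the treatment, and for all randomized dynamic regimes with densities. Fixed treatment paths and the fixed change $D_{t-1}+\nabla d$ of \citet{Huber2026} are obtained by letting the noise in a randomized regime vanish, provided that potential outcomes are continuous in the treatments.

Under Assumptions~\ref{a:shocks} and~\ref{a:support}, every bounded function $k$ satisfies
\begin{align}\label{eq:gformula}
E[k(H_\tau^\pi)]=E[k(H_\tau)\,w_\tau],\qquad w_\tau=\prod_{t=1}^{\tau}\frac{dP_t^\pi}{dP_t}(D_t\mid H_{t-1},U).
\end{align}
To see this, condition on the history up to $t-1$ and on $(U,V)$. The treatment then has distribution $P_t$ without the policy and $P_t^\pi$ with it, while \eqref{eq:Y} is the same in both cases. By induction, $w_\tau$ is the density of $(H^\pi_\tau,U,V)$ relative to $(H_\tau,U,V)$. Equation~\eqref{eq:gformula} is the g-formula in weighted form. It is infeasible as it stands, since $w_\tau$ depends on $U$.

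Our second estimand summarizes the effect of $D_t$ on $Y_\tau$, for $t\le\tau$, in one number. Let $Y_\tau(d)$ be the potential outcome if $D_t$ is set to $d$ and later treatments follow \eqref{eq:D}. Let $D_t^*$ be the treatment obtained by replacing $\varepsilon_t$ with an independent copy. We define
\begin{align}\label{eq:beta}
\beta_{t,\tau}=\frac{E\big[(D_t-D_t^*)\{Y_\tau(D_t)-Y_\tau(D_t^*)\}\big]}{E[(D_t-D_t^*)^2]}=\frac{E[\varepsilon_tY_\tau]}{\sigma_t^2}.
\end{align}
The second equality follows by exchanging $\varepsilon_t$ and its copy, on which the function $Y_\tau(\cdot)$ does not depend. The first expression shows that $\beta_{t,\tau}$ averages unit-level slopes with nonnegative weights that integrate to one.

\section{Identification from Treatment Changes}\label{ident}

For $t<j$, define the feedback-adjusted treatment change
\begin{align}\label{eq:Z}
Z_{t,j}=\{D_t-g_t(H_{t-1})\}-\{D_j-g_j(H_{j-1})\}=\varepsilon_t-\varepsilon_j.
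\end{align}
It is free of the fixed effect but involves the unknown rules. A regression of $D_t$ on $H_{t-1}$ does not recover them, as it yields $g_t(H_{t-1})+E[U\mid H_{t-1}]$. Each of the next two assumptions separates these two terms.

\begin{assumption}[Fixed effect bounded below]\label{a:bounded}
Let $\ell_t(H_t)$ be the infimum of the support of $U$ given $H_t$. Almost surely, $\ell_t(H_t)=\ell_0(H_0)>-\infty$ for all $t<T$.
\end{assumption}

The bound is unknown and may depend on the initial history. The later history may be highly informative about $U$, as long as it never excludes values near the bound. By Bayes' rule, this is the case if the shocks have positive densities and $(Y_t,X_t)$ has a positive conditional density given $(O_t,U)$ with respect to a measure that does not depend on $U$. An upper bound serves equally well. Assumption~\ref{a:bounded} places no restriction on the feedback rules.

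\begin{assumption}[Stable feedback rule]\label{a:stable}
There is a state $S_t$, a known function of $H_t$, such that $g_t(H_{t-1})=\alpha_t+g(S_{t-1})$. The constants $\alpha_t$ are unknown, and $g$ lies in a known linear space $\mathcal G$ of functions that are square integrable at every $S_t$. For all $f\in\mathcal G$ and $1\le t<T$, if $E[f(S_t)-f(S_{t-1})\mid H_{t-1}]$ is constant, then so is $f(S_t)-f(S_{t-1})$.
\end{assumption}

The last sentence is a rank condition on observed variables. It holds automatically, even when $\mathcal G$ contains all square-integrable functions, if the marginal distribution of $S_t$ does not change over time. In that case the constant must be zero, so that $E[\{f(S_t)-f(S_{t-1})\}^2]=E[f(S_t)^2]-E[f(S_{t-1})^2]=0$. The state enters only the treatment equation, and outcomes may still depend on the whole past.

\begin{proposition}[Identification under Model C]\label{prop:main}
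Maintain Assumption~\ref{a:shocks} and either Assumption~\ref{a:bounded} or Assumption~\ref{a:stable}.
\begin{enumerate}[(i)]
\item Every $Z_{t,j}$ is an identified function of the data.
\item The joint distribution of $(H_{T-1},D_T,\varepsilon_1,\dots,\varepsilon_T)$ is identified.
\item For every $\tau<T$ and every policy that satisfies Assumption~\ref{a:support}, the distribution of $H_\tau^\pi$ is identified.
\item For all $t\le\tau<T$,
\begin{align}\label{eq:iv}
\beta_{t,\tau}=\frac{\mathrm{Cov}(Z_{t,\tau+1},Y_\tau)}{\mathrm{Cov}(Z_{t,\tau+1},D_t)}.
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take two structures that generate the observed distribution, and mark the second with a tilde.

Suppose that both satisfy Assumption~\ref{a:bounded}. Fix $t$, and let $\chi_h$ be the characteristic function of $g_t(h)+U$ given $H_{t-1}=h$. The conditional distribution of $D_t$ is the same in both structures. Hence, for all $h$ in a set of probability one,
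\[
\chi_h(\omega)\phi_t(\omega)=\tilde\chi_h(\omega)\tilde\phi_t(\omega)\quad\text{for all }\omega\in\mathbb R.
\]
Take two histories $h_1,h_2$ in this set. Cross-multiplying and canceling $\phi_t\tilde\phi_t\neq0$ gives
\[
\chi_{h_1}\tilde\chi_{h_2}=\tilde\chi_{h_1}\chi_{h_2}.
\]
Each side is the characteristic function of a convolution of two distributions that are bounded below. The lower endpoint of such a convolution is the sum of the two lower endpoints. It follows that $g_t+\ell_{t-1}-\tilde g_t-\tilde\ell_{t-1}$ takes the same value at $h_1$ and $h_2$, and is therefore a constant $c_t$. By Assumption~\ref{a:bounded},
\[
g_t(H_{t-1})-\tilde g_t(H_{t-1})=c_t+\tilde\ell_0(H_0)-\ell_0(H_0).
\]
Thus $Z_{t,j}-\tilde Z_{t,j}=c_j-c_t$. Both variables have mean zero by \eqref{eq:Z}, so they are equal.

Suppose instead that both structures satisfy Assumption~\ref{a:stable}, and put $f=g-\tilde g$. Then $Z_{t,t+1}-\tilde Z_{t,t+1}=c+f(S_t)-f(S_{t-1})$ for a constant $c$. By \eqref{eq:Z}, this difference has mean zero given $H_{t-1}$. The rank condition makes it constant, and hence zero. Every $Z_{t,j}$ is a sum of such one-period changes.

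(ii) For $t<T$, the variable $D_t-\varepsilon_t=g_t(H_{t-1})+U$ is independent of $(\varepsilon_t,\varepsilon_T)$ and has mean $E[D_t]$. Therefore
\[
\frac{E[(D_t-E[D_t])e^{i\omega Z_{t,T}}]}{E[e^{i\omega Z_{t,T}}]}
=\frac{E[\varepsilon_te^{i\omega\varepsilon_t}]\,\phi_T(-\omega)}{\phi_t(\omega)\phi_T(-\omega)}
=-i\,\frac{\phi_t'(\omega)}{\phi_t(\omega)}.
\]
Together with $\phi_t(0)=1$, this determines $\phi_t$. Then $\phi_T(-\omega)=E[e^{i\omega Z_{1,T}}]/\phi_1(\omega)$ is determined as well. Since $\varepsilon_T$ is independent of $(H_{T-1},\varepsilon_1)$, every bounded $k$ satisfies
\[
E[k(H_{T-1})e^{i\omega\varepsilon_1}]=\frac{E[k(H_{T-1})e^{i\omega Z_{1,T}}]}{\phi_T(-\omega)}.
\]
This identifies the distribution of $(H_{T-1},\varepsilon_1)$, and by independence that of $(H_{T-1},\varepsilon_1,\varepsilon_T)$. The remaining variables are identified functions of this triple. For $1<t<T$, we have $\varepsilon_t=\varepsilon_1-Z_{1,t}$. Moreover, $D_T=(D_T+Z_{1,T})-\varepsilon_1+\varepsilon_T$, where the term in parentheses depends on $H_{T-1}$ only.

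(iii) The distribution $P_t(\cdot\mid H_{t-1},U)$ is that of the period-$t$ shock translated by $D_t-\varepsilon_t$, and $P_t^\pi$ is determined by $P_t$ and $H_{t-1}$. Hence $w_\tau$ is an identified function of $(O_\tau,\varepsilon_1,\dots,\varepsilon_\tau)$. The claim follows from (ii) and \eqref{eq:gformula}.

(iv) The shock $\varepsilon_{\tau+1}$ is independent of $H_\tau$. The two covariances therefore equal $E[\varepsilon_tY_\tau]$ and $E[\varepsilon_tD_t]=\sigma_t^2$.
\end{proof}

Equation~\eqref{eq:iv} is an IV ratio like the one for Model B, with the adjusted future change as the instrument. Its weights are always nonnegative and its first stage never vanishes.

Some effects of entire policies also have closed forms. Consider the intervention that reweights the distribution of each $\varepsilon_t$ in proportion to $e^{\lambda_t\varepsilon_t}$, a continuous version of the incremental interventions of \citet{Kennedy2019}. For normal shocks, this amounts to adding $\lambda_t\sigma_t^2$ to each treatment. The mean of $k(H_\tau)$ under this intervention is
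\begin{align*}
\frac{E\big[k(H_\tau)\exp\big(\sum_{t\le\tau}\lambda_tZ_{t,\tau+1}\big)\big]}{E\big[\exp\big(\sum_{t\le\tau}\lambda_tZ_{t,\tau+1}\big)\big]}
\end{align*}
whenever the denominator is finite. The reason is that the factor involving $\varepsilon_{\tau+1}$ is independent of all other terms and cancels. No deconvolution is required.

\begin{example}[Autoregressive treatments]
In Example 1 of \citet{Huber2026}, $D_t=U^\circ+W_t$ and $W_t=\rho W_{t-1}+\varepsilon_t$ with $\rho\ne1$, and the current treatment change is confounded whether or not one controls for the lagged treatment. Here $\mathrm{Cov}(\nabla D_t,D_{t-1})=(\rho-1)\mathrm{Var}(W_{t-1})\neq0$. Assumption~\ref{a:stable} therefore holds with $S_t=D_t$ and linear rules. If one more period is observed, the instrument $Z_{1,2}=\rho\nabla D_1-\nabla D_2$ identifies $\beta_{1,1}$ for any outcome equation.
\end{example}

We next show that the requirements of Proposition~\ref{prop:main} cannot be dropped. We use the rearrangement inequality, see \citet{Cambanis1976}. For square-integrable $A$ and $B$ with quantile functions $Q_A$ and $Q_B$, it states that $E[AB]$ lies between $\int_0^1Q_A(p)Q_B(1-p)\,dp$ and $\int_0^1Q_A(p)Q_B(p)\,dp$. Both values are attained by monotone couplings, and they coincide if and only if $A$ or $B$ is constant.

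\begin{proposition}[Limits of identification]\label{prop:necessity}\leavevmode
\begin{enumerate}[(i)]
\item Maintain the assumptions of Proposition~\ref{prop:main}. Consider a last-period parameter $E[Y_Tw]$, where $w=\varepsilon_t/\sigma_t^2$ or $w$ is a square-integrable policy weight $w_T$. Its identified set is the interval from
\[
E\int_0^1Q_{Y_T}(p\mid O_T)Q_w(1-p\mid O_T)\,dp\quad\text{to}\quad E\int_0^1Q_{Y_T}(p\mid O_T)Q_w(p\mid O_T)\,dp.
\]
It is a single point if and only if, almost surely, $Y_T$ or $w$ is constant given $O_T$.
\item Fix any $T\geq2$ and any distributions of $U$ and the shocks that satisfy Assumption~\ref{a:shocks} and have everywhere positive densities. There are two structures with these distributions and the same distribution of $H_T$ in which $\beta_{1,1}$ has opposite signs. In both, $U$ has support $\mathbb R$ given any history, and the feedback rule has the form $g(Y_{t-1})$.
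\end{enumerate}
\end{proposition}

\begin{proof}
(i) The distribution of $(O_T,Y_T)$ is observed, and that of $(O_T,w)$ is identified by Proposition~\ref{prop:main}. The rearrangement inequality, applied given $O_T$, yields the bounds and the condition for their equality. Conversely, take any coupling of $Y_T$ and $w$ given $O_T$. Draw $U$ from its true distribution given $(O_T,w)$, and $X_T$ from its observed distribution given $(O_T,Y_T)$. This preserves the distributions of $H_T$ and of $(O_T,U)$, so by $(\ast)$ it defines a structure that satisfies the assumptions. Mixtures of the two extreme couplings fill the interval.

(ii) Let $H_0$ be constant with $Y_0=0$, let there be no covariates, and set $g_t=0$. Write $p_d$ for the density of $U$ given $D_1=d$, and define
\[
\psi_d(u)=\tfrac13\min\{p_d(u-1),\,p_d(u+1)\}>0.
\]
Given $D_1=d$ and $U=u$, let $Y_1=y$ with probability $\psi_d(u+y)/p_d(u)\le\frac13$ for $y\in\{-1,1\}$, and let $Y_1=0$ otherwise. Set $Y_t=Y_1$ for $t\geq2$. This is the first structure.

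Given $D_1=d$, the variable $U+Y_1$ has the same subdensity $\psi_d$ on the events $Y_1=1$ and $Y_1=-1$. The distribution of $(D_1,U+Y_1,Y_1)$ is thus unchanged when the sign of its last component is reversed. In particular, with $\tilde U=U+2Y_1$, the pair $(D_1,\tilde U)$ has the same distribution as $(D_1,U)$. Define $\tilde g_t=-2Y_{t-1}$. The implied shocks are $\tilde\varepsilon_1=D_1-\tilde U$ and $\tilde\varepsilon_t=\varepsilon_t$ for $t\ge2$. Each has the original distribution and is independent of $(H_{t-1},\tilde U)$, so $(\ast)$ gives the second structure.

Finally, write $\varepsilon_1=\{D_1-(U+Y_1)\}+Y_1$ and $\tilde\varepsilon_1=\{D_1-(U+Y_1)\}-Y_1$. The symmetry gives $E[\varepsilon_1Y_1]=E[Y_1^2]>0$ and $E[\tilde\varepsilon_1Y_1]=-E[Y_1^2]$. All densities and outcome probabilities used are positive, which proves the statement on supports.
\end{proof}

Part (i) explains why the analysis of \citet{Huber2026}, which uses data up to the outcome period, finds such a limited role for treatment changes. Within Model C, the last-period effect on a nondegenerate outcome is identified only if the data already reveal $U$, as they trivially do under a random walk. Part (ii) shows that neither the finiteness of the bound in Assumption~\ref{a:bounded} nor the rank condition in Assumption~\ref{a:stable} can be removed.

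\section{Comparison with Treatment Level-Based Strategies}\label{comparison}

We now drop Assumptions~\ref{a:bounded} and~\ref{a:stable}, so that the feedback rules and the support of the fixed effect are both unrestricted. We impose the following condition instead.

\begin{assumption}[Constant shock variance]\label{a:var}
$\sigma_t^2=\sigma^2$ for all $t$, with $\sigma^2$ unknown.
\end{assumption}

Selection on observables treats the forecast error of the treatment as exogenous. Define this error, its variance, and the resulting slope by
\begin{align*}
I_t=D_t-E[D_t\mid H_{t-1}],\qquad v_t=E[I_t^2],\qquad b_{t,\tau}=E[I_tY_\tau]/v_t.
\end{align*}
The slope $b_{t,\tau}$ is the partialling-out estimand of \citet{Robinson1988}. \citet{Arganaraz2026} propose estimands of this type as alternatives to first-difference regressions. For fixed $\tau$, let $M_j=E[Y_\tau\mid H_j]$ and $e_j=\nabla M_j-b_{j,\tau}I_j$, and let $s_{j,\tau}$ be the standard deviation of $e_j$. Thus $s_{t,t}$ is the residual standard deviation of the level-based regression for $Y_t$. For a candidate value $x$ of $1/\sigma^2$, put
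\begin{align*}
\kappa_j(x)=2x-\frac1{v_j}-v_{j+1}x^2,\qquad c_{t,\tau}(x)=b_{t,\tau}-\sum_{j=t+1}^{\tau}(v_jx-1)\,b_{j,\tau},
\end{align*}
and let $\mathcal X=\{x\ge1/v_T:\kappa_j(x)\geq0\text{ for all }j<T\}$. All these objects depend on the observed distribution only.

The level-based slope for $Y_t$ is biased to the extent that the outcome carries information about $U$ beyond that in $O_t$. Any such information also makes the next treatment easier to forecast, whatever the feedback rule. This gives an observable bound.

\begin{proposition}[Bounds under unrestricted feedback]\label{prop:bounds}
Under Assumptions~\ref{a:shocks} and~\ref{a:var}, $v_1\ge\dots\ge v_T\geq\sigma^2$, and both $x=1/\sigma^2$ and $1/v_T$ belong to $\mathcal X$. For $t\le\tau<T$,
\begin{align}\label{eq:bound}
|\beta_{t,\tau}-c_{t,\tau}(x)|\le\sum_{j=t}^\tau s_{j,\tau}\sqrt{\kappa_j(x)}.
\end{align}
In particular,
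\begin{align}\label{eq:bound0}
|\beta_{t,t}-b_{t,t}|\le s_{t,t}\sqrt{\kappa_t(1/v_T)}\le s_{t,t}\sqrt{\frac1{v_{t+1}}-\frac1{v_t}}.
\end{align}
\end{proposition}

\begin{proof}
Let $m_j=E[U\mid H_j]$. By \eqref{eq:D},
\begin{align}\label{eq:I}
I_j=U-m_{j-1}+\varepsilon_j,\qquad v_j=\sigma^2+E[(U-m_{j-1})^2].
\end{align}
Hence $E[(\nabla m_j)^2]=v_j-v_{j+1}$, which gives the ordering of the variances. As $I_j$ is a function of $H_j$, we also have $E[\nabla m_jI_j]=E[(U-m_{j-1})I_j]=v_j-\sigma^2$. Define $N_j=\nabla m_j-(1-\sigma^2/v_j)I_j$. Then $E[N_j\mid H_{j-1}]=0$, $E[N_jI_j]=0$, and
\begin{align}\label{eq:N}
E[N_j^2]=v_j-v_{j+1}-\frac{(v_j-\sigma^2)^2}{v_j}=\sigma^4\kappa_j(x).
\end{align}
This shows that $x\in\mathcal X$. Each $\kappa_j$ is decreasing on $[1/v_{j+1},\infty)$, and $1/v_{j+1}\le1/v_T\le x$. Therefore
\begin{align}\label{eq:mono}
0\le\kappa_j(x)\le\kappa_j(1/v_T)\le\kappa_j(1/v_{j+1})=1/v_{j+1}-1/v_j,
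\end{align}
so that $1/v_T\in\mathcal X$.

By \eqref{eq:I}, $E[\varepsilon_t\mid H_\tau]=I_t-\sum_{j=t}^\tau\nabla m_j$. Multiply by $Y_\tau$, take expectations, and use $E[\nabla m_jY_\tau]=(v_j-\sigma^2)b_{j,\tau}+E[N_jM_j]$. After division by $\sigma^2$, this gives
\begin{align}\label{eq:decomp}
\beta_{t,\tau}=c_{t,\tau}(x)-x\sum_{j=t}^\tau E[N_jM_j].
\end{align}
Since $N_j$ is orthogonal to $M_{j-1}$ and $I_j$, we have $E[N_jM_j]=E[N_je_j]$. The Cauchy--Schwarz inequality and \eqref{eq:N} yield \eqref{eq:bound}. Then \eqref{eq:bound0} follows from \eqref{eq:mono}.
\end{proof}

For instance, if the forecast variance of the treatment falls from $1.01$ to $1$, the bias is below $0.1\,s_{t,t}$. The next result shows that the bounds cannot be improved on the basis of second moments. It assumes the common specification of a normal generalized propensity score and does not restrict the shape of the outcome distribution. With $\Phi$ the standard normal distribution function, define
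\[
s^*_{j,\tau}=E\int_0^1Q_{M_j}(p\mid O_j)\,\Phi^{-1}(p)\,dp.
\]
If the data are jointly normal, then $s^*_{j,\tau}=s_{j,\tau}$. Let $F_t(y\mid h,d)$ be the distribution function of $Y_t$ given $H_{t-1}=h$ and $D_t=d$.

\begin{proposition}[Sharp identified sets]\label{prop:sharp}
Maintain Assumptions~\ref{a:shocks} and~\ref{a:var}. Suppose that every $I_j$ is normal and independent of $H_{j-1}$, and that for $j<T$ the distribution of $(Y_j,X_j)$ given $O_j$ has no atoms. Let $t\le\tau<T$.
\begin{enumerate}[(i)]
\item The identified set of $\beta_{t,\tau}$ is the union over $x\in\mathcal X$ of the closed intervals with center $c_{t,\tau}(x)$ and half-length $\sum_{j=t}^\tau s^*_{j,\tau}\sqrt{\kappa_j(x)}$. For $\tau=t$, it is the interval with endpoints $b_{t,t}\pm s^*_{t,t}\sqrt{\kappa_t(1/v_T)}$.
\item For $a\in\mathbb R$, the sharp upper and lower bounds on $\Pr(Y_t(D_t+a)\le y)$ are
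\[
E\Big[\Phi\Big(\Phi^{-1}\big(F_t(y\mid H_{t-1},D_t+a)\big)\pm|a|\sqrt{\kappa_t(1/v_T)}\Big)\Big].
\]
Each bound is attained by a single structure for all $y$ simultaneously.
\end{enumerate}
\end{proposition}

The proof, given in Appendix~\ref{app}, determines every way in which the history can be related to the fixed effect in a structure that generates the data.

A confounder can be revealed only once, so the biases in different periods cannot all be large. The following proposition quantifies this uniformly over outcome processes, feedback rules, and distributions of the fixed effect.

\begin{proposition}[Total bias of selection on observables]\label{prop:log}
Under Assumptions~\ref{a:shocks} and~\ref{a:var}, with the convention $0/0=0$,
\begin{align}\label{eq:log}
\frac1T\sum_{t=1}^T\frac{\sigma\,|b_{t,t}-\beta_{t,t}|}{s_{t,t}}\le\frac{3+\log T}{2T}.
\end{align}
There is a process for which the ratio of the two sides tends to one as $T\to\infty$.
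\end{proposition}

\begin{proof}
Define the unobserved number $v_{T+1}$ by the second formula in \eqref{eq:I}. Then \eqref{eq:N} and \eqref{eq:decomp} also hold for period $T$. Put $r_t=E[N_t^2]^{1/2}/\sigma$ and $q_t=1-\sigma^2/v_t\in[0,1)$. By \eqref{eq:decomp} and the Cauchy--Schwarz inequality, the $t$-th summand is at most $r_t$. Equation~\eqref{eq:N} can be written as
\[
r_t^2=q_t-\frac{q_{t+1}}{1-q_{t+1}}\le q_t-q_{t+1}-q_{t+1}^2.
\]
Summation by parts and the inequality $q-tq^2\le1/(4t)$ give
\[
\sum_{t=1}^Tt\,r_t^2\le q_1+\sum_{t=1}^T\big(q_{t+1}-t\,q_{t+1}^2\big)\le1+\sum_{t=1}^T\frac1{4t}.
\]
Since $r_t\le t\,r_t^2+1/(4t)$, we obtain $\sum_tr_t\le1+\frac12\sum_t1/t\le(3+\log T)/2$.

For the last claim, let $H_0$ be constant, $D_t=U+\varepsilon_t$, and $Y_t=D_t+U+V_t$, with all unobservables independent and standard normal. Then $\beta_{t,t}=1$. The vector $O_t$ contains $2t-1$ measurements of $U$ with independent standard normal errors. Given $O_t$, the variable $U$ therefore has variance $1/(2t)$, and its mean has coefficient $1/(2t)$ on $D_t$. Hence $b_{t,t}-1=1/(2t)$ and $s_{t,t}^2=1+1/(2t)$. The $t$-th summand is $\{2t(2t+1)\}^{-1/2}$, and the sum is $\frac12\log T+O(1)$.
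\end{proof}

Apart from an exogenous covariate, this least favorable process is scenario A3 in the simulations of \citet{Huber2026}. The bias of $0.25$ reported there for selection on observables is the case $t=2$.

\section{Inference, Overidentification, and Double Robustness}\label{dr}

Identification under Assumption~\ref{a:bounded} uses the boundary of a latent support, and we claim no rate of estimation for it. Under a stable rule, the problem is regular. Fix $t\le\tau<T$ and write $Z=Z_{t,\tau+1}$. Any two candidates for $Z$ differ by an element of
\[
\mathcal N=\{c+f(S_\tau)-f(S_{t-1}):c\in\mathbb R,\ f\in\mathcal G\}.
\]
The rule can be estimated from the restriction $E[Z\mid H_{t-1}]=0$. \citet{SuLu2013} note that such restrictions in additive dynamic panels lead to integral equations of the second kind. Part (i) below gives an explicit form of this well-posedness, and part (ii) combines it with the cross-fitting argument of \citet{CCDDHNR2018}.

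\begin{proposition}[Root-$n$ inference]\label{prop:rootn}
Let Assumptions~\ref{a:shocks} and~\ref{a:stable} hold. Suppose that $S_{t-1}$ and $S_\tau$ have the same distribution, and that $\mathrm{Cov}(f(S_{t-1}),f(S_\tau))\le\gamma\,\mathrm{Var}(f(S_\tau))$ for some $\gamma\in[0,1)$ and all $f\in\mathcal G$.
\begin{enumerate}[(i)]
\item Every $\eta\in\mathcal N$ satisfies $\|\eta\|_2^2\le\frac2{1-\gamma}\|E[\eta\mid H_{t-1}]\|_2^2$. For $A\in\{Y_\tau,D_t\}$, there is a square-integrable function $a_A(H_{t-1})$ such that $A-a_A$ is orthogonal to $\mathcal N$.
\item Split a random sample of $n$ units into a fixed number of folds of equal size. For each fold, let $\hat Z\in Z+\mathcal N$ and $\hat a_A(H_{t-1})$ be estimated on the other folds. Suppose that $Z$ and $A-a_A$ have finite fourth moments, that $\|\hat Z-Z\|_4+\|\hat a_A-a_A\|_4=o_p(1)$, and that $\|\hat Z-Z\|_2\|\hat a_A-a_A\|_2=o_p(n^{-1/2})$. Then
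\[
\hat\beta=\frac{\sum_i\hat Z_i(Y_{\tau,i}-\hat a_{Y,i})}{\sum_i\hat Z_i(D_{t,i}-\hat a_{D,i})}
\]
satisfies $\sqrt n(\hat\beta-\beta_{t,\tau})\to N\big(0,\ E[Z^2\{Y_\tau-a_Y-\beta_{t,\tau}(D_t-a_D)\}^2]/\sigma_t^4\big)$ in distribution.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $f_0$ and $f_1$ be the centered versions of $f(S_{t-1})$ and $f(S_\tau)$. Then
\[
\mathcal E:=E[f_0(f_0-f_1)]=\tfrac12\|f_1-f_0\|_2^2\ge(1-\gamma)\|f_0\|_2^2.
\]
Also, $\mathcal E\le\|f_0\|_2\|E[f_1-f_0\mid H_{t-1}]\|_2$. Together these give $\|E[f_1-f_0\mid H_{t-1}]\|_2^2\ge(1-\gamma)\mathcal E$. Adding a constant $c$ adds $c^2$ to both squared norms, which proves the inequality. The linear map $E[\eta\mid H_{t-1}]\mapsto E[A\eta]$ is therefore well defined and bounded, and $a_A$ is its Riesz representer.

(ii) Condition on the other folds. By (i) and $E[Z\mid H_{t-1}]=0$, the difference $\hat Z(A-\hat a_A)-Z(A-a_A)$ has mean $-E[(\hat Z-Z)(\hat a_A-a_A)]=o_p(n^{-1/2})$. By H\"older's inequality, its variance is $o_p(1)$. Its average over each fold is thus $o_p(n^{-1/2})$. The result follows from $E[Z(A-a_A)]=E[ZA]$, equation~\eqref{eq:iv}, and the central limit theorem.
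\end{proof}

Model C has testable implications. Under the assumptions of Proposition~\ref{prop:main}, $Z_{t,j}$ must be independent of $H_{t-1}$, and every $Z_{t,j}$ with $j>\tau$ must give the same ratio in \eqref{eq:iv}. Under Assumption~\ref{a:var}, the set $\mathcal X$ must be nonempty. Moreover, $v_t=v_{t+1}$ holds if and only if $U$ is a function of $H_{t-1}$. Indeed, if the two variances are equal, \eqref{eq:N} forces $v_t=\sigma^2$, and the converse follows from \eqref{eq:I}. Within the model, equal forecast variances therefore certify that selection on observables is valid from period $t$ onward.

We finally turn to structural double robustness. As in \citet{Huber2026} and \citet{ArkhangelskyImbens2022}, we now exclude feedback from outcomes. Write $\bar D_t=(D_0,\dots,D_t)$, and let $Z$ be a function of $\bar D_{t+1}$ with $0<E[Z^2]<\infty$. In practice, $Z$ is the probability limit of the estimated $Z_{t,t+1}$, whether or not the treatment model is correct. Put $D_t^*=D_t-Z$ and $\mu(\bar D_t)=E[\nabla Y_t\mid\bar D_t]$. Assuming that the expectations exist, define
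\begin{align*}
\theta&=\frac{E[Z\{Y_t(D_t)-Y_t(D_t^*)\}]}{E[Z^2]},\\
\theta_{\mathrm{DR}}&=\frac{E[Z\{\mu(\bar D_t)-\mu(\bar D_{t-1},D_t^*)\}]+2E[Z\{\nabla Y_t-\mu(\bar D_t)\}]}{E[Z^2]}.
\end{align*}
The parameter $\theta$ is a convex average of unit-level slopes, and $\theta_{\mathrm{DR}}$ depends on observed variables only.

\begin{proposition}[Double robustness with general effects]\label{prop:dr}
We have $\theta_{\mathrm{DR}}=\theta$ under either of the following conditions.
\begin{enumerate}[(i)]
\item Model C and Assumption~\ref{a:shocks} hold, $\varepsilon_t$ and $\varepsilon_{t+1}$ have the same distribution, and $Z=Z_{t,t+1}$. The outcome equation is unrestricted.
\item $Y_j=\mathcal F(j,\bar D_j,V_j)+U$ for $j\in\{t-1,t\}$, with $(V_{t-1},V_t)$ independent of $\bar D_{t+1}$. The distribution of $(\bar D_{t-1},D_t^*)$ is absolutely continuous with respect to that of $\bar D_t$. The treatment equation is otherwise unrestricted.
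\end{enumerate}
\end{proposition}

\begin{proof}
Under (i), $D_t^*$ is $D_t$ with $\varepsilon_{t+1}$ in place of $\varepsilon_t$, so that $\theta=\beta_{t,t}$. Exchanging the two shocks gives $E[Z\mu(\bar D_{t-1},D_t^*)]=-E[Z\mu(\bar D_t)]$. The terms in $\mu$ therefore cancel. As $Z$ is independent of $Y_{t-1}$, we obtain $\theta_{\mathrm{DR}}=2E[Z\nabla Y_t]/(2\sigma_t^2)=\beta_{t,t}$.

Under (ii), let $f_j(\bar d_j)=E[\mathcal F(j,\bar d_j,V_j)]$. Then $E[\nabla Y_t\mid\bar D_{t+1}]=f_t(\bar D_t)-f_{t-1}(\bar D_{t-1})=\mu(\bar D_t)$, so the second term in the numerator vanishes. By absolute continuity, the first term equals $E[Z\{f_t(\bar D_t)-f_t(\bar D_{t-1},D_t^*)\}]$. By independence, this is the numerator of $\theta$.
\end{proof}

The failure of double robustness under nonlinear or time-varying effects, documented by \citet{Huber2026} for two-way fixed effects regression, can thus be avoided with a different estimand and one more observed treatment.

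\section{Conclusion}\label{conc}

This paper has shown that a fixed effect, feedback, and unrestricted dynamic effects can be handled jointly in a short panel when the treatment equation is additive and its shocks are independent. The treatment change that follows the outcome identifies the g-formula if the fixed effect is bounded on one side or the feedback rule is stable, in the sense of Assumptions~\ref{a:bounded} and~\ref{a:stable}. If neither is credible, a constant shock variance still yields bounds that require no sensitivity parameter. For empirical work, this means that treatment data collected after the last outcome are valuable, and that forecast variances of the treatment are worth reporting next to any estimate based on selection on observables.

Three questions remain open. We have not treated fixed effects that interact with the history in the treatment equation. We have not determined the attainable rates of estimation under Assumption~\ref{a:bounded}. Finally, for non-normal forecast errors the bounds of Proposition~\ref{prop:bounds} are valid, but we have not characterized the sharp set.

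\begin{appendices}
\section{Sharpness Result}\label{app}

This appendix proves Proposition~\ref{prop:sharp}. We use the theorem of \citet{Cramer1936}: if the sum of two independent random variables is normal, then each of them is normal, possibly degenerate.

\medskip\noindent\emph{Step 1: the form of any structure.} Take a structure that satisfies the assumptions and generates the data, and put $x=1/\sigma^2$. Given $H_{j-1}$, equation~\eqref{eq:I} writes the normal variable $I_j$ as a sum of two independent terms. By Cram\'er's theorem, $\varepsilon_j$ is normal, and $U$ given $H_{j-1}$ is $N(m_{j-1},v_j-\sigma^2)$. Normal updating shows that $U$ given $O_j$ is normal with mean $m_{j-1}+(1-\sigma^2/v_j)I_j$ and variance $\sigma^2-\sigma^4/v_j$. Consequently,
\[
U-E[U\mid O_j]=N_j+(U-m_j).
\]
For $j<T$, the last term is $N(0,v_{j+1}-\sigma^2)$ and independent of $H_j$. Dividing conditional characteristic functions shows that $N_j$ given $O_j$ is $N(0,\sigma^4\kappa_j(x))$. By the rearrangement inequality and the symmetry of the normal distribution,
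\[
|E[N_jM_j]|\le\sigma^2\sqrt{\kappa_j(x)}\,s^*_{j,\tau}.
\]
Equation~\eqref{eq:decomp} now places $\beta_{t,\tau}$ in the set described in part (i).

\medskip\noindent\emph{Step 2: every such form occurs.} Take any $x\in\mathcal X$ and set $\sigma^2=1/x\le v_T$. For $j<T$, let $\xi_j$ be any function of $H_j$ that is standard normal given $O_j$. Let $\xi_T$ be standard normal and independent of $H_T$. Define $m_0=0$ and
\begin{align*}
m_j&=m_{j-1}+(1-\sigma^2/v_j)I_j+\sigma^2\sqrt{\kappa_j(x)}\,\xi_j,\qquad j<T,\\
U&=m_{T-1}+(1-\sigma^2/v_T)I_T+\sqrt{\sigma^2-\sigma^4/v_T}\,\xi_T,\\
g_j(H_{j-1})&=E[D_j\mid H_{j-1}]-m_{j-1}.
\end{align*}
The variables $I_1,\xi_1,\dots,I_T,\xi_T$ are independent and normal, and those with index at least $j$ are jointly independent of $H_{j-1}$. Both $U-m_{j-1}$ and the implied shock $\varepsilon_j=I_j-(U-m_{j-1})$ are linear in the latter variables.

By the second equality in \eqref{eq:N}, $\mathrm{Var}(\nabla m_j)=v_j-v_{j+1}$ for $j<T$. Direct calculation gives $\mathrm{Var}(U-m_{T-1})=v_T-\sigma^2$. Summing,
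\[
\mathrm{Var}(U-m_{j-1})=v_j-\sigma^2=\mathrm{Cov}(U-m_{j-1},I_j).
\]
Hence $\varepsilon_j$ has variance $\sigma^2$ and is uncorrelated with $U-m_{j-1}$. By joint normality, it is independent of $(H_{j-1},U)$. Observation $(\ast)$ then gives a structure that satisfies Assumptions~\ref{a:shocks} and~\ref{a:var} and generates the data. In this structure, $m_j=E[U\mid H_j]$ and $N_j=\sigma^2\sqrt{\kappa_j(x)}\,\xi_j$ for $j<T$.

\medskip\noindent\emph{Step 3: attaining every value.} Given $O_j$, order the values of $(Y_j,X_j)$ by $M_j$, and break ties by a Borel injection of $(Y_j,X_j)$ into $[0,1]$. Since there are no atoms, the conditional rank $L_j$ in this order is uniform given $O_j$. It is a function of $H_j$, and $M_j=Q_{M_j}(L_j\mid O_j)$ almost surely. Put $\xi_j^+=\Phi^{-1}(L_j)$, so that $E[\xi_j^+M_j]=s^*_{j,\tau}$.

For $c\in[0,\infty]$, let $\xi_j=\xi_j^+$ if $|\xi_j^+|\le c$, and $\xi_j=-\xi_j^+$ otherwise. This variable is standard normal given $O_j$. As $c$ runs from $0$ to $\infty$, $E[\xi_jM_j]$ moves continuously from $-s^*_{j,\tau}$ to $s^*_{j,\tau}$. The value of $c$ can be chosen separately for each $j$. By Step 2 and \eqref{eq:decomp}, every point of the set in part (i) is attained. The statement for $\tau=t$ follows because $1/v_T\in\mathcal X$ and $\kappa_t$ is decreasing on $\mathcal X$.

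\medskip\noindent\emph{Step 4: distributions of potential outcomes.} Take any structure as in Step 1 and write $\kappa=\kappa_t(x)$. Its shocks are normal, so the weight in \eqref{eq:gformula} for adding $a$ to $D_t$ is $w=\exp(ax\varepsilon_t-a^2x/2)$. By \eqref{eq:I},
\[
\varepsilon_t=(\sigma^2/v_t)I_t-N_t-(U-m_t),
\]
where the last term is $N(0,v_{t+1}-\sigma^2)$ and independent of $H_t$. Integrating it out gives
\[
E[w\mid H_t]=\exp\Big(\frac{aI_t}{v_t}-\frac{a^2}{2v_t}\Big)\exp\Big(-axN_t-\frac{a^2\kappa}2\Big).
\]
Given $O_t$, the variable $xN_t$ is $N(0,\kappa)$. The second factor is therefore the likelihood ratio between two unit-variance normal distributions whose means differ by $|a|\sqrt\kappa$. By the Neyman--Pearson lemma, its conditional integral over the event $\{Y_t\le y\}$ lies between the two values $\Phi(\Phi^{-1}(F_t(y\mid O_t))\pm|a|\sqrt\kappa)$. The first factor is the likelihood ratio that translates the distribution of $D_t$ given $H_{t-1}$ by $a$. Taking expectations and using \eqref{eq:mono} yields the bounds in part (ii).

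To attain them, apply Step 2 with $x=1/v_T$ and $\xi_t=\pm\xi_t^+$, where $\xi_t^+$ is constructed from $M_t=Y_t$. For every $y$, the event $\{Y_t\le y\}$ then coincides almost surely with $\{\xi_t^+\le\Phi^{-1}(F_t(y\mid O_t))\}$. The Neyman--Pearson bounds thus hold with equality for all $y$. \qed
\end{appendices}

\end{document}
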